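# Dimension-free accuracy of the linearized D-optimal criterion for polynomial and analytic Bayesian inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experiments for nonlinear Bayesian inverse problems are often designed by averaging the log-determinant criterion of the linearized problem over the prior. We compare this criterion with the true expected information gain, for Gaussian priors and additive Gaussian noise. If the forward map is a polynomial of degree $p$, the expected information gain at noise level $\sigma$ lies between the values of the linearized criterion at noise levels $2p\sigma$ and $e^{-8p}\sigma$. At equal noise levels, the two differ by at most $8p$ nats per observation and by a factor of at most $200p^2$. These bounds hold in every parameter dimension, finite or infinite, and need neither identifiability nor an approximately Gaussian posterior. They extend to nonpolynomial maps with an explicit remainder. For reaction coefficient inversion in an advection-diffusion equation, the error per observation is $O(L/\log L)$, where $L$ is the logarithm of the signal-to-noise ratio. For lognormal Darcy flow, we obtain agreement up to polylogarithmic factors after adding one to both quantities. For polynomial maps, a sensor placement within $O(p)$ nats per observation of the optimum can be identified, with high probability, from a number of model solves independent of the parameter dimension and the noise level.

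## 1. Introduction

Optimal experimental design (OED) decides which data to collect before an inverse problem is solved. In the Bayesian D-optimal formulation, a design is scored by its expected information gain (EIG), the average Kullback–Leibler divergence from posterior to prior. For linear problems with Gaussian prior and noise, the EIG is a log-determinant. Alexanderian and Saibaba [2] used this fact to compute sensor placements for problems governed by partial differential equations (PDEs), with a number of PDE solves that does not grow under mesh refinement. They closed by asking whether the strategy extends to nonlinear problems.

A natural extension is to linearize the forward map at samples from the prior and average the resulting log-determinants. The difficulty is to show that this average says anything about the EIG. The classical argument requires the posterior to concentrate near one point. With an infinite-dimensional parameter and finitely many sensors, this does not happen. The posterior spreads along a curved level set of the forward map, which may have many components. We show that the linearized criterion nevertheless controls the EIG from both sides, with an error governed by the degree of the nonlinearity.

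**Related work.** The linear formula in Hilbert space is due to Alexanderian, Gloor, and Ghattas [1]. Averaged log-determinant criteria are classical [7], and they are asymptotically justified for regular identifiable models of fixed dimension [9]. Laplace approximations of the EIG were developed in [19, 20]. The second of these papers treats underdetermined problems asymptotically. Linearization at prior samples is used for large-scale sensor placement in [22].

Nonasymptotic bounds based on logarithmic Sobolev and related inequalities appear in [3, 10, 18]. They involve averaged Fisher information or covariance matrices. Remark 3.3 shows that averaging before taking the determinant can lose an unbounded factor, even for quadratic maps. Lower bounds on entropy from Jacobians and Bézout's theorem have been used for fading channels [17], and entropy is related to Jacobian rank over finite fields in [11]. We know of no earlier two-sided comparison that is uniform in the parameter dimension, the number of observations, and the noise level.

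Our proofs borrow several ideas. Counting roots on random Gaussian circles is due to Kane [13]. We use the heat kernel comparison of Cheng, Li, and Yau [8]. We also split a Gaussian vector into a point on a complex variety and a small remainder, as Klartag does in [14]. The pairwise-distance bounds on mutual information are variants of those in [16].

**Contributions.** The main result, Theorem 3.1, shows that polynomial nonlinearity changes the EIG by no more than a degree-dependent rescaling of the noise. Its proof has two main ingredients: (i) a sharp Gaussian inequality of Bézout type, and (ii) an upper bound on the information in real data, obtained from Brownian motion on the complexified graph of the forward map. We extend the result to nonpolynomial maps, bound the number of solves needed for sensor placement, and verify the hypotheses for two PDE models.

**Paper overview.** Section 2 fixes the setting. Section 3 states the comparison theorems. Section 4 gives the design algorithm, and section 5 treats the model problems. Section 6 lists open questions. The longer proofs are in Appendix A.

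## 2. Background

### 2.1. Bayesian nonlinear inverse problems

We expand the Gaussian parameter as $m=m_0+\sum_i\theta_ie_i$, where $\theta=(\theta_i)$ is a finite or infinite sequence of independent standard normal variables. The data are
$$y=G(\theta)+\sigma\xi\in\mathbb R^k,\qquad \xi\sim N(0,I),$$
with $\xi$ independent of $\theta$. A nonsingular noise covariance reduces to this form by a linear change of the data.

Let $F(\theta)$ be the Jacobian of $G$. We assume that $G$ lies in the Gaussian Sobolev space $H^1$. This is the closure of the polynomials in finitely many coordinates under the squared norm $\mathbb E|G|^2+\mathbb E\|F\|^2$, where $\|\cdot\|$ is the Hilbert–Schmidt norm. The EIG and the linearized criterion are
$$\Phi(\sigma)=I(\theta;y),\qquad \Psi(\sigma)=\tfrac12\,\mathbb E\log\det\big(I+\sigma^{-2}F(\theta)F(\theta)^{\mathsf T}\big).$$
Here $I(\cdot\,;\cdot)$ is mutual information in nats. The operator $\sigma^{-2}F^{\mathsf T}F$ is the prior-preconditioned Gauss–Newton Hessian of the data misfit. For linear $G$, we have $\Phi=\Psi$ [1, 2].

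### 2.2. Degree of the forward map

Let $G=\sum_jG_j$ be the Wiener chaos expansion [5]. For an integer $p\ge1$, define
$$\eta_p=\inf_Q\mathbb E\|F-F_Q\|^2=\sum_{j>p}j\,\mathbb E|G_j|^2 .$$
The infimum is over polynomial maps $Q$ of degree at most $p$ in finitely many coordinates, and $F_Q$ is the Jacobian of $Q$. We say that $G$ has *degree at most $p$* if $\eta_p=0$. In finite dimensions this is the usual notion.

### 2.3. Standard inequalities

For $t\ge1$, considering each eigenvalue gives
$$\Psi(\sigma/t)\le\min\{t^2\Psi(\sigma),\ \Psi(\sigma)+k\log t\}.\tag{2.1}$$

We also use the Gaussian strong data processing inequality. Suppose that $a'\sim N(0,v'I)$ and $a\sim N(0,vI)$, and that $a-a'$ is Gaussian and independent of $(a',y)$. Then
$$I(a;y)\le (v'/v)\,I(a';y).\tag{2.2}$$
This is the decay of relative entropy along the Ornstein–Uhlenbeck semigroup [4, Theorem 5.2.1], applied to the law of $a'$ given $y$.

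## 3. The D-optimal criterion for nonlinear inverse problems

### 3.1. Polynomial forward maps

**Theorem 3.1.** *If $G$ has degree at most $p$, then for every $\sigma>0$,*
$$\Psi(2p\sigma)\ \le\ \Phi(\sigma)\ \le\ \min\big\{\Psi(e^{-8p}\sigma),\ 200p^2\,\Psi(\sigma)\big\}.$$

*Proof.* See Appendices A.1–A.5. ∎

By (2.1), at a common noise level,
$$-k\log(2p)\le\Phi-\Psi\le 8kp,\qquad \frac{\Psi}{4p^2}\le\Phi\le200p^2\Psi .\tag{3.1}$$
Thus, for fixed degree, the two criteria are always comparable. Their ratio tends to one whenever $\Psi/k\to\infty$, however the forward map, the mesh, and the design vary. The coefficients of $G$ and the conditioning of its Jacobian play no role.

**Corollary 3.2.** *Consider a finite family of designs $S$, whose forward maps each have $k$ outputs and degree at most $p$.*

1. *If $\widehat S$ maximizes $\Psi_S(\sigma)$, then $\Phi_{\widehat S}(\sigma)\ge\max_S\Phi_S(\sigma)-k(8p+\log 2p)$.*
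2. *If $\widehat S$ maximizes $\Psi_S(2p\sigma)$, then $\Phi_{\widehat S}(\sigma)\ge\max_S\Phi_S(2pe^{8p}\sigma)$.*

*Proof.* The first claim follows from (3.1). For the second,
$$\Phi_{\widehat S}(\sigma)\ge\Psi_{\widehat S}(2p\sigma)\ge\Psi_S(2p\sigma)\ge\Phi_S(2pe^{8p}\sigma).\qquad∎$$

**Remark 3.3.** The position of the expectation in $\Psi$ matters. Let $\theta\in\mathbb R^n$ and $\sigma\to0$.

- For $G=|\theta|^2$, (3.1) gives $\Phi\sim\log(1/\sigma)$. The criterion $\frac12\log\det(I+\sigma^{-2}\mathbb EF^{\mathsf T}F)$ is asymptotically $n$ times larger.
- For $G=\theta\theta^{\mathsf T}$, it gives $\Phi\sim n\log(1/\sigma)$. The criterion $\frac12\log\det(I+\sigma^{-2}\operatorname{Cov}G)$ is asymptotically $(n+1)/2$ times larger.

The next result shows that the lower noise factor has the right exponent, and that the upper one must grow faster than any polynomial.

**Proposition 3.4.** *In Theorem 3.1, for large $p$, the factor $2p$ cannot be replaced by $p^c$ with fixed $c<1$. The factor $e^{-8p}$ cannot be replaced by $\exp(-p^{1/4})$. Both statements hold with one parameter and one observation.*

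*Proof.* See Appendix A.6. ∎

### 3.2. General forward maps

**Theorem 3.5.** *Let $G\in H^1$, $p\ge1$, and $\varepsilon_p=\eta_p/\sigma^2$. At noise level $\sigma$,*
$$-k\log(4p)-\varepsilon_p\le\Phi-\Psi\le9kp+2\varepsilon_p,$$
$$\Psi\le16p^2(\Phi+\varepsilon_p),\qquad \Phi\le800p^2(\Psi+\varepsilon_p).$$

*Proof.* See Appendix A.5. ∎

Both criteria here belong to the original map $G$. The polynomial approximation is used only in the analysis and is never computed.

## 4. A sampling algorithm for sensor placement

Suppose that there are $n_s$ candidate sensors with $n_t$ readings each, and that $n_b$ sensors are to be selected. A design $S$ then has $k=n_bn_t$ observations. In this section, $G$ collects the readings of all candidates, and $F_S$ consists of the rows of $F$ belonging to $S$. We use a Gaussian sketch of each Jacobian, as is done for linear problems in [12].

**Algorithm 1.** Fix a failure probability $\delta\in(0,1)$.

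1. Set $M=\lceil n_b\log n_s+\log(4/\delta)\rceil$.
2. For $i=1,\dots,M$, independently draw a prior sample $\theta^i$ and a matrix $\Omega^i$ with $k$ standard Gaussian columns. Compute $Y^i=F(\theta^i)\Omega^i/(\sigma\sqrt k)$.
3. Over $|S|=n_b$, maximize exactly or greedily
$$\widehat\Psi_S=\frac1{2M}\sum_{i=1}^M\log\det\big(I+Y^i_S(Y^i_S)^{\mathsf T}\big).$$

**Theorem 4.1.** *Let $G\in H^1$ and $p\ge1$. For an absolute constant $C$, put $\Delta=C(kp+\varepsilon_p/\delta)$. With probability at least $1-\delta$,*
$$|\widehat\Psi_S-\Phi_S|\le\Delta\quad\text{for all }|S|=n_b .$$
*On this event, exact maximization returns a design with EIG at least $\max_S\Phi_S-2\Delta$. Greedy maximization returns one with EIG at least $(1-1/e)\max_S\Phi_S-2\Delta$.*

*Proof.* See Appendix A.7. ∎

**Computational cost.** The algorithm uses $M$ nonlinear solves, $Mk$ linearized solves, and no adjoint solves. For fixed $\delta$, the total is $O(n_b^2n_t\log(2n_s))$. Step 3 uses no model solves, although exact maximization remains a combinatorial search. The algorithm does not need to know $p$.

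## 5. Model problems

Let $D$ be a bounded smooth domain, and let the prior be a Gaussian measure on $C(\overline D)$. We now view $G$ as a function of $m$.

**Assumption H.** For some $\rho\in(0,\infty]$, the map $G$ extends holomorphically to $\{m:\|\operatorname{Im}m\|_\infty<\rho\}$. Each of its components is bounded there by $\alpha e^{T\|m\|_\infty}$.

**Theorem 5.1.** *Suppose that Assumption H holds, and let $L=\log(16+\alpha/\sigma)$. There is a constant $C$, depending only on the prior, $T$, and $\rho$, such that*
$$\Phi\ge\Psi-Ck\log L,\qquad \frac1{C(L+\log k)^4}\le\frac{1+\Phi}{1+\Psi}\le C(L+\log k)^4 .$$
*If $\rho=\infty$, then also $\Phi\le\Psi+CkL/\log L$.*

*Proof.* See Appendix A.8. ∎

For comparison, a fixed design whose Jacobian has full row rank almost surely has $\Psi\sim kL$ as $\sigma\to0$. The additive errors above are of lower order, and they are uniform over designs.

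**Advection-diffusion with an unknown reaction rate.** Consider
$$u_t-\kappa\Delta u+\mathbf v\cdot\nabla u+mu=0,$$
with $\kappa>0$, smooth $\mathbf v$, homogeneous Neumann conditions, and a known bounded initial state $u_0$. The observations are local averages of $u$ at times up to $T$. For $m=0$, the solution semigroup is a contraction in the maximum norm. The Duhamel series in $m$ therefore converges for every complex $m$, with sum bounded by $\|u_0\|_\infty e^{T\|m\|_\infty}$. Assumption H holds with $\rho=\infty$ and $\alpha=\|u_0\|_\infty$. Hence
$$|\Phi-\Psi|\le CkL/\log L,$$
uniformly in the sensor locations, $\kappa$, and $\mathbf v$.

**Lognormal Darcy flow.** Consider $-\nabla\cdot(e^m\nabla u)=f$ in $H^1_0(D)$, observed through linear functionals of norm at most one. If $\|\operatorname{Im}m\|_\infty<\pi/3$, then $\operatorname{Re}e^m\ge\frac12e^{-\|m\|_\infty}$. The Lax–Milgram theorem and the holomorphy of operator inversion give Assumption H, with $\rho=\pi/3$, $T=1$, and $\alpha=2\|f\|_{H^{-1}}$. The first two bounds of Theorem 5.1 apply.

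## 6. Conclusion

For polynomial forward maps with Gaussian prior and noise, the averaged log-determinant determines the EIG up to a degree-dependent change of noise level. This gives a rigorous nonlinear extension of the strategy in [2], and it yields quantitative bounds for analytic PDE models. Our constants are too large to certify computations at moderate noise levels.

Two questions remain. What is the optimal upper noise factor between $\exp(p^{1/4})$ and $e^{8p}$? Does $\Phi\le\Psi+o(kL)$ hold uniformly for maps that are analytic only in a strip, such as the Darcy map?

## Appendix A. Proofs

In A.1–A.4, the map $G:\mathbb R^n\to\mathbb R^k$ is a polynomial of degree at most $p$, with $n<\infty$. By rescaling $G$, we take $\sigma=1$. Write
$$\psi(\lambda)=\tfrac12\mathbb E\log\det(I+\lambda FF^{\mathsf T})=\Psi(\lambda^{-1/2}).$$
This function is convex in $\log\lambda$. Therefore
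$$\psi(\lambda_1)+\psi(\lambda_2)-\psi(\lambda_0)\le\psi(\lambda_1\lambda_2/\lambda_0)\qquad(\lambda_1,\lambda_2\ge\lambda_0>0).\tag{A.1}$$

### A.1. A Gaussian inequality of Bézout type

**Lemma A.1.** *Every polynomial map $Q:\mathbb R^n\to\mathbb R^k$ of degree at most $p$ satisfies*
$$\mathbb E\Big[e^{-|Q(\theta)|^2/2}\det\big(I+p^{-2}F_QF_Q^{\mathsf T}\big)^{1/2}\Big]\le1 .$$

Equality holds when $p=1$ and $Q$ is linear.

*Proof.* Let $E_r$ be the $r$th elementary symmetric function of the eigenvalues $\lambda_i$ of $F_QF_Q^{\mathsf T}$. We first show that
$$\mathbb E\big[e^{-|Q|^2/2}E_r^{1/2}\big]\le p^r,\qquad 0\le r\le k.\tag{A.2}$$
The case $r=0$ is clear. For $r\ge1$, take independent standard Gaussian matrices $\Theta\in\mathbb R^{n\times(r+1)}$ and $\Xi\in\mathbb R^{k\times(k-r+1)}$. On a product of unit spheres, define
$$H:S^r\times S^{k-r}\to\mathbb R^k,\qquad H(u,v)=Q(\Theta u)+\Xi v .$$

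Almost surely $\Xi$ is injective, so we can eliminate $v$ from $H(u,v)=y$. This leaves $r+1$ equations in $u\in\mathbb R^{r+1}$:

- $r-1$ equations of degree at most $p$, stating that $y-Q(\Theta u)\in\operatorname{range}\Xi$;
- one equation of degree at most $2p$, stating that $|v|^2=1$;
- the equation $|u|^2=1$.

Regular preimages of $y$ give nondegenerate solutions. By Bézout's theorem, there are at most $4p^r$ of them. For measurable $g\ge0$, the area formula gives
$$\int_{S^r\times S^{k-r}}g(H)\,|\det DH|\le4p^r\int_{\mathbb R^k}g.\tag{A.3}$$

Now fix $(u,v)$. The vectors $\theta=\Theta u$ and $\xi=\Xi v$ are independent standard Gaussians. In orthonormal tangent bases, $DH=[F_Q(\theta)W_1,\ W_2]$, where $W_1,W_2$ are independent standard Gaussian matrices, independent of $(\theta,\xi)$.

Let $c_j$ be the mean absolute determinant of a $j\times j$ standard Gaussian matrix. Then $c_j=2^{j/2}\Gamma(\frac{j+1}2)/\sqrt\pi$, and so $c_j|S^j|=2(2\pi)^{j/2}$. Given $\theta$, the Cauchy–Binet formula shows that the squared volume spanned by the columns of $F_QW_1$ has the law of
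$$\sum_{|U|=r}\Big(\prod_{i\in U}\lambda_i\Big)\det(W_U)^2,$$
where $W$ is a $k\times r$ standard Gaussian matrix and $W_U$ consists of its rows in $U$. By concavity of the square root, the mean volume is at least $c_rE_r^{1/2}$. Projecting $W_2$ onto the orthogonal complement of these columns gives
$$\mathbb E\big[|\det DH|\mid\theta,\xi\big]\ge c_rc_{k-r}E_r^{1/2}.$$
Taking expectations in (A.3), we find
$$\int g(y)\,\mathbb E\big[e^{-|y-Q|^2/2}E_r^{1/2}\big]\,dy\le p^r\int g .$$
The inner expectation is continuous in $y$. Its value at $y=0$ therefore satisfies (A.2).

Since $\det(I+p^{-2}F_QF_Q^{\mathsf T})^{1/2}\le\sum_rp^{-r}E_r^{1/2}$, the expectation $Z$ in the lemma is at most $k+1$. Apply this bound to the map $(Q(\theta^1),\dots,Q(\theta^N))$, with independent arguments. This map also has degree at most $p$, so $Z^N\le Nk+1$. Letting $N\to\infty$ gives $Z\le1$. ∎

### A.2. The lower bound in Theorem 3.1

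Let $\pi(y|\theta)$ be the likelihood and $\pi(y)$ the marginal density. Put
$$b(\theta)=\det\big(I+FF^{\mathsf T}/(4p^2)\big)^{1/2},$$
$$K(\theta,\theta')=\int\sqrt{\pi(y|\theta)\pi(y|\theta')}\,dy=e^{-|G(\theta)-G(\theta')|^2/8}.$$
Lemma A.1, applied to $(G-G(\theta'))/2$, gives $\mathbb E_\theta[K(\theta,\theta')b(\theta)]\le1$ for every $\theta'$.

Let $\theta'$ be an independent copy of $\theta$. The Jensen and Cauchy–Schwarz inequalities give
$$
\begin{aligned}
e^{(\mathbb E\log b-\Phi)/2}
&\le\mathbb E\sqrt{\frac{b(\theta)\pi(y)}{\pi(y|\theta)}}
=\int\sqrt{\pi(y)}\ \mathbb E_\theta\sqrt{b(\theta)\pi(y|\theta)}\,dy\\
&\le\Big(\mathbb E\big[K(\theta,\theta')\sqrt{b(\theta)b(\theta')}\big]\Big)^{1/2}\le1 .
\end{aligned}
$$
The last step uses the arithmetic–geometric mean inequality and the symmetry of $K$. Thus
$$\Phi\ge\psi\big(1/(4p^2)\big).\tag{A.4}$$

### A.3. Two estimates in the complex domain

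A *standard complex* Gaussian vector or Brownian motion has independent real and imaginary parts, each of them standard. If $A$ is a holomorphic matrix function and $\lambda>0$, then $\log\det(I+\lambda AA^*)$ is plurisubharmonic. Indeed, by Cauchy–Binet it is the logarithm of a sum of squared moduli of holomorphic functions [15].

**Lemma A.2.** *Let $z$ be a standard complex Gaussian vector independent of $\theta$. For $s\ge0$,*
$$\tfrac12\mathbb E\log\det\big(I+\lambda (FF^*)(\theta+z\sinh s)\big)\le\psi\big(\lambda e^{2(p-1)s}\big).$$

*Proof.* Take independent standard real Gaussian vectors $\theta^1,\theta^2$, and put $c(t)=\theta^1\cos t+\theta^2\sin t$. For real $t$, the vector
$$c(t+is)=c(t)\cosh s+ic'(t)\sinh s$$
has the law of $\theta+z\sinh s$.

The matrix $A=e^{i(p-1)t}F(c(t))$ is a polynomial in $\omega=e^{it}$. Hence $\log\det(I+\lambda e^{2(p-1)s}AA^*)$ is subharmonic in $\omega$. Its mean on $|\omega|=e^{-s}$ is at most its mean on $|\omega|=1$. Taking expectations proves the claim. ∎

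**Lemma A.3.** *Let $f:\mathbb C^n\to\mathbb C^k$ be a polynomial with $f(0)=0$ and Jacobian $A$. Put $u_\lambda=\frac12\log\det(I+\lambda AA^*)$. For independent standard complex Gaussian vectors $z,z'$, define*
$$V(z)=\mathbb E_{z'}\exp\big(-\tfrac12|f(z+z')|^2+u_{p^{-2}}(z+z')\big).$$
*Then*
$$-\mathbb E\log V(z)\le\mathbb Eu_{2p^2}(\sqrt2z)+\mathbb Eu_{e^4}(\sqrt2z)-u_1(0).$$

*Proof.* **Step 1: a diffusion on the graph.** Let $B,B'$ be independent standard complex Brownian motions, with joint filtration $(\mathcal F_t)$. Put $\Sigma=(I+A^*A)^{-1}$. Starting from zero, define
$$dw_t=\Sigma(w_t)^{1/2}dB_t,\qquad dg_t=(I-\Sigma(w_t))^{1/2}dB'_t .$$
The first equation has smooth bounded coefficients, so it has a unique global strong solution. By Lévy's characterization, $w_t+g_t$ is a standard complex Brownian motion. Given $B$, the vector $g_t$ is Gaussian and invariant under multiplication by unit complex numbers.

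Plurisubharmonicity makes $u_\lambda(w_t)$ a submartingale. It also shows that adding $g_t$ cannot decrease the mean of $u_\lambda$. Hence
$$u_\lambda(0)\le\mathbb Eu_\lambda(w_t)\le\mathbb Eu_\lambda(\sqrt2z),\qquad 0\le t\le2.\tag{A.5}$$
Integrability holds because $u_\lambda$ and its derivatives grow at most polynomially and $w_t$ has all moments.

Write $\zeta(w)=(w,f(w))$ and $\zeta_t=\zeta(w_t)$. Since $f$ is holomorphic, Itô's formula has no drift term:
$$d\zeta_t=\begin{bmatrix}I\\A\end{bmatrix}\Sigma^{1/2}dB_t .$$
The coefficient is an isometry. Thus $\zeta_t$ is a martingale whose real covariance rate $P_t$ is an orthogonal projection of rank $2n$.

**Step 2: heat kernel comparison.** Define
$$\gamma_s(x)=(2\pi s)^{-n}e^{-|x|^2/(2s)}\quad(x\in\mathbb C^{n+k}),\qquad \mu(dw)=e^{2u_1(w)}dw.$$
We claim that, for any starting point $w_0$,
$$\operatorname{Law}(w_t)(dw)\le\gamma_t(\zeta(w)-\zeta(w_0))\,\mu(dw).\tag{A.6}$$
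A direct computation gives
$$\tfrac12\operatorname{tr}(P_t\nabla^2\gamma_s)=\Big(\frac{|P_tx|^2}{2s^2}-\frac ns\Big)\gamma_s\le\partial_s\gamma_s .$$
Itô's formula then shows that $\mathbb E\gamma_\epsilon(\zeta(w)-\zeta_t)\le\gamma_{t+\epsilon}(\zeta(w)-\zeta_0)$ for every $w$ and $\epsilon>0$.

Integrate this inequality against $\varphi(w)\mu(dw)$, where $\varphi\ge0$ is continuous and compactly supported. The substitution $w=w_t+\sqrt\epsilon\,v$ and a Gaussian integral give
$$\int\varphi(w)\gamma_\epsilon(\zeta(w)-\zeta_t)\,\mu(dw)\longrightarrow\varphi(w_t)\qquad(\epsilon\to0).$$
Fatou's lemma proves (A.6).

**Step 3: the estimate.** Return to $w_0=0$, and realize $z$ as $w_1+g_1$. Since $(1+x)^2\le(1+x/p^2)(1+2p^2x)$ for $x\ge0$, we have $2u_1-u_{p^{-2}}\le u_{2p^2}$. Therefore
$$V(z)\ge\int\gamma_1\big(\zeta(w)-(z,0)\big)e^{-u_{2p^2}(w)}\mu(dw).$$
Apply (A.6) between times 1 and 2. This gives
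$$V(z)\ge\mathbb E\Big[\exp\Big(\tfrac12|\zeta_2-\zeta_1|^2-\tfrac12|\zeta_2-(z,0)|^2-u_{2p^2}(w_2)\Big)\ \Big|\ \mathcal F_1\Big].$$
By Jensen's inequality and the martingale property,
$$-\mathbb E\log V(z)\le\tfrac12\mathbb E|\zeta_1-(z,0)|^2+\mathbb Eu_{2p^2}(w_2).\tag{A.7}$$

Put $d=\operatorname{tr}(I-\Sigma)=\operatorname{tr}(A\Sigma A^*)$. The Itô isometry gives
$$\tfrac12\mathbb E|\zeta_1-(z,0)|^2=\tfrac12\mathbb E|g_1|^2+\tfrac12\mathbb E|f(w_1)|^2=2\int_0^1\mathbb E\,d(w_t)\,dt .$$
By concavity, $\log(1+(e^4-1)v)\ge4v$ for $v\in[0,1]$. Applying this to the eigenvalues of $I-\Sigma$ gives $2d\le u_{e^4}-u_1$. Substitute into (A.7) and use (A.5). ∎

### A.4. The upper bounds in Theorem 3.1

We first bound the information that remains after a noisy copy of $\theta$ has been revealed.

**Lemma A.4.** *Let $\tau>0$, and let $x$ be a standard real Gaussian vector independent of $(\theta,y)$. With $\beta=\exp\big(2(p-1)\operatorname{arsinh}(\sqrt2\tau)\big)$,*
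$$I(\theta;y\mid\theta+\tau x)\le\psi(2e^4p^2\tau^2\beta^2).$$

*Proof.* We may condition on $a=\theta+\tau z$ instead, where $z$ is standard complex. Its imaginary part is independent of the other variables.

Take an independent copy $z'$ of $z$, and set $w=a+\tau z'$. Define a measure $\nu_a$ on $\mathbb R^k$ by
$$\int\varphi\,d\nu_a=\mathbb E_{z'}\Big[\varphi(\operatorname{Re}G(w))\,e^{-|\operatorname{Im}G(w)|^2/2}\det\big(I+p^{-2}\tau^2(FF^*)(w)\big)^{1/2}\Big].$$
This measure has mass at most one. To see this, apply Lemma A.1 on $\mathbb R^{2n}$ to $Q(z')=\operatorname{Im}G(a+\tau z')$, for which $F_QF_Q^{\mathsf T}=\tau^2\operatorname{Re}(FF^*)$. Then use $\det H\le\det\operatorname{Re}H$ for Hermitian positive definite $H$, which follows from concavity of $\log\det$.

Let $q_a$ be the density of $\nu_a*N(0,I)$. It depends only on $a$ and has integral at most one. Consequently,
$$
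\begin{aligned}
I(\theta;y\mid a)&\le\mathbb E\log\frac{\pi(y|\theta)}{q_a(y)}
=-\mathbb E\log\int e^{-|G(\theta)-v|^2/2-\xi\cdot(G(\theta)-v)}\nu_a(dv)\\
&\le-\mathbb E\log\int e^{-|G(\theta)-v|^2/2}\nu_a(dv).
\end{aligned}
$$
The last step is Jensen's inequality, since the logarithm of the integral is convex in $\xi$.

Because $G(\theta)$ is real, the last integral equals $V(z)$ in Lemma A.3 for the map $f=G(\theta+\tau\,\cdot)-G(\theta)$. Apply that lemma, average over $\theta$, and use Lemma A.2. We obtain
$$I(\theta;y\mid a)\le\psi(2p^2\tau^2\beta)+\psi(e^4\tau^2\beta)-\psi(\tau^2).$$
Now apply (A.1). ∎

To remove the conditioning, we use the chain rule
$$\Phi=I(a;y)+I(\theta;y\mid a),\qquad a=\theta+\tau x.$$
All terms are finite, since $\Phi\le\frac12\mathbb E|G|^2$.

**The multiplicative bound.** Take $\tau=1/(14p)$. Then
$$2e^4p^2\tau^2\beta^2\le\tfrac{2e^4}{196}\,e^{4\sqrt2/14}<1.$$
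By (2.2), $I(a;y)\le\Phi/(1+\tau^2)$. Hence
$$\Phi\le(1+\tau^{-2})\,I(\theta;y\mid a)\le200p^2\psi(1).$$

**The bound by noise rescaling.** Take $\tau^2=2$. Construct $a$ in two independent steps, first adding noise of variance $1/2$ to $\theta$ to obtain $a'$. By (2.2), $I(a;y)\le\frac12I(a';y)$. The chain rule gives
$$\Phi\le2I(\theta;y\mid a)-I(\theta;y\mid a').$$
Given $a'$, the parameter is Gaussian with covariance $I/3$. Apply (A.4) to this conditional problem and average over $a'$. This yields
$$I(\theta;y\mid a')\ge\psi(\lambda_0),\qquad \lambda_0=1/(12p^2).$$
Lemma A.4 yields
$$I(\theta;y\mid a)\le\psi(\lambda_1),\qquad\lambda_1=4e^4p^2(2+\sqrt5)^{4(p-1)}.$$
By (A.1), $\Phi\le\psi(\lambda_1^2/\lambda_0)$. Finally,
$$\tfrac12\log(\lambda_1^2/\lambda_0)\le6.63+3\log p+5.78(p-1)\le8p .$$
Together with (A.4), this proves Theorem 3.1 in finite dimensions. ∎

### A.5. Infinite dimensions and proof of Theorem 3.5

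**Lemma A.5.** *Let $G,Q\in H^1$, $\eta=\mathbb E\|F_G-F_Q\|^2$, and $0<t<1$. For both $X=\Phi$ and $X=\Psi$,*
$$X_G(\sigma)\le X_Q(\sqrt t\,\sigma)+\frac{\eta}{2(1-t)\sigma^2}.$$

*Proof.* Put $R=G-Q$. The data can be formed by adding $Q+\sqrt t\,\sigma\xi_1$ and $R+\sqrt{1-t}\,\sigma\xi_2$, with independent noises. These two observations are conditionally independent given $\theta$, so $\Phi_G$ is at most the sum of their mutual informations with $\theta$. The second is at most
$$\frac{\mathbb E|R-\mathbb ER|^2}{2(1-t)\sigma^2}.$$
The Gaussian Poincaré inequality bounds the numerator by $\eta$.

For $\Psi$, use
$$F_GF_G^{\mathsf T}\preceq t^{-1}F_QF_Q^{\mathsf T}+(1-t)^{-1}F_RF_R^{\mathsf T},$$
together with $\log\det(I+A+B)\le\log\det(I+A)+\operatorname{tr}B$ for $A,B\succeq0$. ∎

Suppose first that $\eta_p=0$. Choose polynomials $Q$ of degree at most $p$ in finitely many coordinates, with $\eta\to0$. Apply the finite-dimensional theorem to $Q$, and Lemma A.5 in both directions. In the limit,
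$$\Psi_G(2p\sigma/t)\le\Phi_G(\sigma)\le\min\{\Psi_G(te^{-8p}\sigma),\ 200p^2\Psi_G(t\sigma)\}.$$
Letting $t\to1$ completes the proof of Theorem 3.1.

For general $G$, take $t=1/2$ and write $\varepsilon=\eta/\sigma^2$. Then
$$\Psi_G(4p\sigma)\le\Psi_Q(2\sqrt2p\sigma)+\tfrac\varepsilon{16}\le\Phi_Q(\sqrt2\sigma)+\tfrac\varepsilon{16}\le\Phi_G(\sigma)+\varepsilon .$$
With (2.1), this gives both lower bounds on $\Phi_G$.

For the upper bounds, combine
$$\Phi_G(\sigma)\le\Phi_Q(\sigma/\sqrt2)+\varepsilon,\qquad \Psi_Q(\sqrt2\sigma)\le\Psi_G(\sigma)+\varepsilon/2$$
with the following consequence of Theorem 3.1 and (2.1):
$$\Phi_Q(\sigma/\sqrt2)\le\min\big\{\Psi_Q(\sqrt2\sigma)+k(8p+\log2),\ 800p^2\Psi_Q(\sqrt2\sigma)\big\}.$$
Letting $\eta\downarrow\eta_p$ proves Theorem 3.5. ∎

### A.6. Proof of Proposition 3.4

Let $h$ denote differential entropy and $H$ discrete entropy. Take $G(\theta)=T_p(\theta/R)$, where $T_p$ is the Chebyshev polynomial. A change of variables gives
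$$h(G)=h(\theta)+\mathbb E\log|G'|-H(\theta\mid G).$$
Differential entropy is upper semicontinuous under weak convergence with convergent second moments. Hence, for fixed $t>0$,
$$\limsup_{\sigma\to0}\,[\Phi(\sigma)-\Psi(t\sigma)]\le\log t-H(\theta\mid G).$$
On the event $|\theta|<R$, write $\theta=R\cos\phi$. Then $\arccos G\in[0,\pi]$ is a piecewise linear function of $\phi$ with slopes $\pm p$. The same change of variables, conditional on this event, gives
$$H(\theta\mid G)\ge\mathbb P(|\theta|<R)(\log p-C_R).$$
Choosing $R$ with $\mathbb P(|\theta|<R)>c$ proves the first claim.

For the second claim, let $j=\lfloor(p-1)/2\rfloor$, $R=\log p$, and
$$G(x)=b\int_0^x(1-s^2/R^2)^j\,ds,$$
with $b=O(\sqrt p)$ chosen so that $G(R)=1$. As $p\to\infty$, we have $G(x)\to\operatorname{sign}x$. Lower semicontinuity of mutual information gives $\liminf\Phi(1)>0$.

On the other hand, $\Psi(\exp(-p^{1/4}))\to0$, as we see by splitting the expectation into three regions.

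- The region $|\theta|\le p^{-1/3}$ contributes $O(p^{-1/3}p^{1/4})$.
- On $p^{-1/3}<|\theta|\le R$, we have $|G'|\le b\exp(-jp^{-2/3}/R^2)=o(\exp(-p^{1/4}))$.
- On $|\theta|>R$, the integrand is $O(p\log(2+|\theta|))$, and its Gaussian integral tends to zero. ∎

### A.7. Proof of Theorem 4.1

Choose a polynomial $Q$ of degree at most $p$ in finitely many coordinates, with $\mathbb E\|F-F_Q\|^2\le\eta_p+\delta\sigma^2$. Let $\widehat\Psi^Q_S$ be the sample criterion for $Q$, using the same samples.

**Replacing $G$ by $Q$.** The matrix inequalities in Lemma A.5 give
$$|\widehat\Psi_S-\widehat\Psi^Q_S|\le\frac k2\log2+\frac1{Mk\sigma^2}\sum_i\|(F-F_Q)(\theta^i)\Omega^i\|^2 .$$
The last term does not depend on $S$. By Markov's inequality, it is at most $2(\varepsilon_p+\delta)/\delta$ with probability at least $1-\delta/2$.

**Concentration.** Each sampled determinant $P$ for $Q$ is a positive polynomial of degree at most $2kp$ in Gaussian variables. Put $Z=P^{1/(2kp)}$. The Carbery–Wright inequality [6, Theorem 8, with $q=1$] states that
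$$\mathbb P(Z\le t\,\mathbb EZ)\le Ct,$$
with $C$ absolute. Markov's inequality gives $\mathbb P(Z\ge\mathbb EZ/t)\le t$. Thus $\log P$, after centering, is subexponential with scale $O(kp)$. Bernstein's inequality gives
$$\mathbb P\big(|\widehat\Psi^Q_S-\mathbb E\widehat\Psi^Q_S|>Ckp\big)\le2e^{-M}.$$
A union bound over at most $n_s^{n_b}$ designs costs probability at most $\delta/2$.

**Bias.** Fix $\theta$ and $S$, and let $\lambda_i$ be the eigenvalues of $\sigma^{-2}F_{Q,S}F_{Q,S}^{\mathsf T}$. With $W$ a $k\times k$ standard Gaussian matrix, $P$ has the law of
$$\sum_{U\subseteq\{1,\dots,k\}}\Big(\prod_{i\in U}\lambda_i\Big)\det(W_UW_U^{\mathsf T}/k).$$
For each $U$,
$$\mathbb E\log\det(W_UW_U^{\mathsf T}/k)=\sum_{j=k-|U|+1}^k\mathbb E\log(\chi_j^2/k)\ge-3k,$$
because $\mathbb E\log\chi_j^2\ge\log j-2/j$. Jensen's inequality, over $U$ for the lower bound and over $W$ for the upper bound, gives
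$$-3k\le\mathbb E_W\log P-\sum_i\log(1+\lambda_i)\le0 .$$
Hence $|\mathbb E\widehat\Psi_S^Q-\Psi_S^Q|\le3k/2$.

**Conclusion.** Theorem 3.1 and Lemma A.5 give $|\Psi_S^Q-\Phi_S|\le C(kp+\varepsilon_p)$. Adding the four errors proves the uniform bound, and with it the claim for exact maximization. The function $\widehat\Psi$ is monotone and submodular, and it vanishes on the empty set. Greedy selection therefore attains at least $1-1/e$ times its maximum [21]. ∎

### A.8. Proof of Theorem 5.1

Let $\zeta=\sum_iz_ie_i$, with independent standard complex Gaussian coefficients. Constants $C,c$ depend only on the prior, $T$, and $\rho$. By Fernique's theorem [5],
$$\mathbb E\|\zeta\|_\infty^{2q}\le C^qq!,\qquad \mathbb Ee^{2T\|m\|_\infty}<\infty.$$
For $0<R<\rho$, Cauchy's estimate on a complex line gives
$$|D^qG(m)[\zeta,\dots,\zeta]|\le q!\,\sqrt k\,\alpha\,e^{T\|m\|_\infty+TR}\big(\|\zeta\|_\infty/R\big)^q .$$
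The mean square of the left side over $\zeta$ is $2^qq!\,\|\nabla_\theta^qG\|^2$. It follows that $G$ has square-integrable Gaussian derivatives of every order $q\ge1$, and that
$$\sum_{j\ge q}\frac{j!}{(j-q)!}\,\mathbb E|G_j|^2=\mathbb E\|\nabla_\theta^qG\|^2\le k\alpha^2C^q(q!)^2e^{2TR}R^{-2q}.\tag{A.8}$$

First fix $R=\min\{1,\rho/2\}$. For $j>p$ and $q\le p/2+1$, we have $j!/(j-q)!\ge j(p/2)^{q-1}$. Therefore
$$\eta_p\le k\alpha^2\,p\,(Cq^2/p)^q.$$
Taking $q=\max\{1,\lfloor c\sqrt p\rfloor\}$ with small $c$ gives
$$\eta_p\le Ck\alpha^2e^{-c\sqrt p}.$$
The choice $p=\lceil CL^2\rceil$ makes $\varepsilon_p\le k$. The choice $p=\lceil C(L+\log k)^2\rceil$ makes $\varepsilon_p\le1$. With these two choices, Theorem 3.5 gives the first two assertions.

If $\rho=\infty$, take $R=q=p+1$ in (A.8). Since $j!/(j-p-1)!\ge j\,p!$ for $j>p$, we obtain
$$\eta_p\le k\alpha^2C^{p+1}/p! .$$
Now $p=\lceil CL/\log L\rceil$ makes $\varepsilon_p\le k$, and Theorem 3.5 gives the last assertion. ∎
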